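# The Price of a Kink in Online Linear Optimization: Sharp Lower Bounds with Noisy Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Ramdas showed that in one-dimensional online linear optimization (OLO), the convex tradeoffs allowed by the central limit theorem (CLT) can be realized up to an additive $O(\log T)$ error. Their guarantee covers random gradients with conditional second moments at most $1$ and third absolute moments at most $M$. We show that in this noisy setting no algorithm can remove the logarithm. We also compute the optimal error, up to $O(M)$, for every convex tradeoff whose curvature lies within $O(\sqrt T)$ of the origin. In particular, for $1\le M\le\sqrt T$ the minimax expected regret is
$$
\sqrt{\frac{2T}{\pi}}+\frac{1}{3\sqrt{2\pi e}}\left(M\log\frac{\sqrt T}{M}-\log\log T\right)+O(M).
$$

The logarithm is caused by kinks in the tradeoff, and its coefficient is proportional to the largest jump in slope. The default tuning of the Zhang–Ramdas algorithm pays exactly twice the optimal coefficient, while a different tuning attains it. Our lower bound is a martingale that stops where the tradeoff is locally flat and spends the third moment it saves on rare skewed steps. A new potential function matches this bound.

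## 1 Introduction

We consider fixed-time OLO with noisy feedback, as formulated by Zhang and Ramdas [13, Appendix E]. The horizon $T$ is known. An adversary is a probability law for real gradients $G_1,\dots,G_T$, and it may depend on the algorithm. Write $\mathcal F_t=\sigma(G_1,\dots,G_t)$ and $S_t=G_1+\dots+G_t$. In round $t$:

- The algorithm commits to an $\mathcal F_{t-1}$-measurable decision $X_t\in[-1,1]$.
- The gradient $G_t$ is revealed, and the algorithm pays $G_tX_t$.

The total loss is $\mathrm{Loss}_T=\sum_tG_tX_t$. For $M\ge1$, let $\mathcal A(M)$ be the class of adversaries satisfying
$$
\mathbb E[G_t^2\mid\mathcal F_{t-1}]\le1,\qquad \mathbb E|G_t|^3\le M\qquad\text{for all }t.\tag{1}
$$

A *tradeoff* is a convex, $1$-Lipschitz function $h:\mathbb R\to\mathbb R$. The algorithm tries to earn $h(S_T)$ minus the smallest possible constant. The CLT suggests the constant $\mathbb Eh(\sqrt TZ)$, where $Z$ is standard normal. Our subject is the *minimax excess* over this prediction,
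$$
\Delta_T(h,M)=\inf_{\mathrm{alg}}\ \sup_{\mathcal A(M)}\ \mathbb E\big[\mathrm{Loss}_T+h(S_T)\big]-\mathbb Eh(\sqrt TZ).
$$

**Example 1 (Uniform regret).** The regret against the best fixed decision in hindsight is $\mathrm{Loss}_T+|S_T|$. Its minimax expectation is therefore $R_T(M)=\sqrt{2T/\pi}+\Delta_T(|\cdot|,M)$.

### 1.1 Motivation

To our knowledge, the best available bounds on the excess are the following.

**Theorem 1 (Zhang and Ramdas [13]).** *There is an absolute constant $C$ such that every tradeoff $h$ satisfies*
$$
-C\le\Delta_T(h,M)\le(M+2)(1+\log T).
$$

The lower bound comes from fair coin flips. The upper bound comes from an algorithm based on Stein's method, which takes constant time per round.

There is reason to suspect that the logarithm is an artifact. For independent centered gradients of unit variance, the error of normal approximation is $O(M)$. The harmonic sum in Theorem 1 arises because every round is charged the worst-case Taylor error. For $h=|\cdot|$, this worst case occurs only in a narrow window that a random walk seldom visits.

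We show that a suitable martingale nevertheless collects the worst-case error in nearly full measure until the last $M\sqrt T$ rounds. We then determine exactly how far Theorem 1 can be improved.

### 1.2 Summary of Results

**Quantitative.** Throughout, let
$$
\kappa=\frac{1}{3\sqrt{2\pi e}}\approx0.0807 .
$$
Our main results, Theorems 3 and 4, give a formula for $\Delta_T(h,M)$. For the uniform regret it reads as follows.

**Theorem 2 (Minimax regret).** *For all $T\ge3$ and $1\le M\le\sqrt T$,*
$$
R_T(M)=\sqrt{\frac{2T}{\pi}}+\kappa\left(M\log\frac{\sqrt T}{M}-\log\log T\right)+O(M),
$$
*with an absolute implied constant.*

For fixed $M$, this determines the minimax regret up to an additive constant. The logarithm is present even at $M=1$, where (1) imposes the same moment bounds that gradients in $[-1,1]$ satisfy. There are three further consequences.

- *Kinks determine the price.* For the soft-thresholded tradeoff of [13], both correction terms are halved. For the Huber and log-cosh tradeoffs, the excess is $O(M)$.
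- *Tuning matters.* For fixed $M$, the optimal coefficient of $\log T$ is $\kappa M/2$. The algorithm behind Theorem 1 pays exactly $\kappa M$. Adding $\lceil M\sqrt T\rceil$ to its variance schedule brings this down to $\kappa M/2$.
- *A convex witness for the martingale CLT.* The rate $\log T/\sqrt T$ in Röllin's bound [11, Corollary 2.2] is attained by the single test function $|\cdot|$.

**Methodological.** The third-moment constraint in (1) is an average over paths, so the adversary can move it from one path to another. We identify what this resource is worth in each round, and on which paths it can be saved. The adversary and the matching algorithm are both built from these two quantities.

### 1.3 Organization

Section 2 constructs the adversary and Section 3 analyzes it. Section 4 gives the applications, and Section 5 concludes. The appendix contains related work, the matching algorithm and the remaining proofs.

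**Notation.** The densities of $\mathcal N(0,1)$ and $\mathcal N(0,v)$ are $\phi$ and $\phi_v$, so $\kappa=\phi(1)/3$. The heat semigroup is $P_vf(s)=\mathbb Ef(s+\sqrt vZ)$. Primes denote derivatives in $s$, and $[a:b]=\{a,\dots,b\}$. Positive constants $c,C$ may change from line to line and are absolute unless subscripted. Unless stated otherwise, $1\le M\le\sqrt T$ and
$$
n=\lceil M\sqrt T\rceil\le T .
$$

## 2 Adversary

**Heat potential.** We first define the quantities that govern both sides of the game.

**Definition 1 (Price and active set).** For a tradeoff $h$ and $v>0$, let
$$
U_v=P_vh,\qquad w_v=\tfrac12U_v''=\partial_vU_v,\qquad \lambda_v=\tfrac16\|U_v'''\|_\infty,
$$
$$
B_v=\{s:\ v\,w_v(s)\ge1\},\qquad q_v=\Pr(\sqrt TZ\in B_v).
$$
We call $\lambda_v$ the *price* and $B_v$ the *active set*.

Lemma 7 in Appendix B collects their elementary properties. In particular, $\lambda_v\le\kappa/v$, the sets $B_v$ increase with $v$, and for $v\ge1$,
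$$
U_v(s+g)-U_{v+1}(s)=gU_v'(s)+(g^2-1)w_v(s)+\tfrac16g^3U_v'''(s)+O\big((1+g^4)v^{-3/2}\big).\tag{2}
$$

Call $h$ *$A$-central* if it is affine on each of $(-\infty,-A\sqrt T]$ and $[A\sqrt T,\infty)$. For such $h$, the function $|U_v'''|=|\phi_v'*h''|$ is nonincreasing in $|s|$ on each half-line $|s|\ge A\sqrt T+\sqrt v$. For $v\le T$ it therefore has a maximizer $z_v$ with $|z_v|\le(A+1)\sqrt T$. Let $\epsilon_v$ be the sign of $U_v'''(z_v)$.

With a large constant $L=L(A)\ge1$ to be fixed later, set
$$
\delta_v=(n/v)^{1/4},\qquad W_v=\{s:|s-z_v|\le\delta_v\sqrt v\},\qquad V=\{v\in[1:T]:\ v\le T/2,\ v\lambda_v\ge L\delta_v\}.
$$
Since $v\lambda_v\le1$, every $v\in V$ satisfies $\delta_v\le1/L$ and $v\ge n$.

**Skewed coins.** For $a\ge0$, let $b\ge1$ solve $b-1/b=a$. Let $\eta(a)$ equal $b$ with probability $1/(1+b^2)$, and $-1/b$ otherwise. Then
$$
\mathbb E\eta=0,\qquad\mathbb E\eta^2=1,\qquad\mathbb E\eta^3=a,\qquad|\eta|\le1+a,\qquad\mathbb E|\eta|^3\le1+a .
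$$

**Construction.** We count time backwards. When $v$ rounds remain, the state is $Y_v=S_{T-v}$ and the next gradient is $\xi_v=G_{T-v+1}$. Thus $Y_T=0$, $Y_{v-1}=Y_v+\xi_v$ and $Y_0=S_T$.

> **Adversary 1.** For $v=T,T-1,\dots,1$:
>
> 1. From the law of $Y_v$, which is already determined, compute $\hat q_v=\Pr(Y_v\in B_v)$ and $p_v=\Pr(Y_v\in B_v\cap W_v)$.
> 2. Set $a_v=(M-\hat q_v)/p_v$ if $v\in V$ and $p_v>0$. Otherwise set $a_v=0$.
> 3. Using fresh randomness, choose $\xi_v$ as follows.
>    - If $Y_v\notin B_v$, let $\xi_v=0$.
>    - If $v\in V$ and $Y_v\in B_v\cap W_v$, let $\xi_v=\epsilon_v\,\eta(a_v)$.
>    - Otherwise, let $\xi_v$ be a uniform random sign.

Three properties are immediate.

- The adversary belongs to $\mathcal A(M)$. Its conditional second moments are $0$ or $1$, and $\mathbb E|\xi_v|^3\le\hat q_v+p_va_v\le M$.
- The process $S_t$ is a martingale. Hence $\mathbb E\,\mathrm{Loss}_T=0$ for every algorithm, including randomized ones.
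- If $Y_k\notin B_k$, then $Y_v=Y_k\notin B_v$ for all $1\le v\le k$. We say that the path *stops* at the largest such $k$.

**Intuition.** By (2), a unit of third moment spent near $z_v$ is worth about $\lambda_v$. Active paths consume about $q_v$ units on ordinary coin flips, which leaves $M-q_v$ units to spend there. Stopping the other paths costs only $O(1)$ in total.

The walk visits a window of width $\sqrt v$ with probability about $\sqrt{v/T}$. Spending the budget there requires jumps of size $M\sqrt{T/v}$. These are small relative to the window exactly when $v\gg M\sqrt T$, which explains the cutoff $n$.

## 3 Analysis

Define
$$
\Gamma_T(h,M)=\sum_{v=n}^T\lambda_v\,(M-q_v).
$$

**Theorem 3 (Main result; lower bound).** *Let $h$ be an $A$-central tradeoff. Against Adversary 1, every algorithm satisfies*
$$
\mathbb E[\mathrm{Loss}_T+h(S_T)]\ \ge\ \mathbb Eh(\sqrt TZ)+\Gamma_T(h,M)-C_AM .
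$$

The next theorem, proved in Appendix C, shows that this cannot be improved, even by adversaries that are not martingales.

**Theorem 4 (Matching upper bound).** *For every tradeoff $h$, there is an explicit algorithm that guarantees, against all of $\mathcal A(M)$,*
$$
\mathbb E[\mathrm{Loss}_T+h(S_T)]\ \le\ \mathbb Eh(\sqrt TZ)+\Gamma_T(h,M)+CM .
$$

Thus $\Delta_T(h,M)=\Gamma_T(h,M)+O_A(M)$, uniformly over $A$-central tradeoffs.

**Technical sketch.** The skewness $a_v$ depends on the adversary's own law, which earlier jumps and stops have distorted. If they had emptied the window $W_v$, then $a_v$ would be too large for (2) to be useful. We rule this out by running Lindeberg's argument up to the stopping time, with a test function supported on the window. Paths that have already stopped are controlled by the curvature $w_v$, which dominates a multiple of that test function.

**Proof of Theorem 3.** Steps 1–3 concern a fixed $v\in V$. Step 4 sums over the rounds.

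**Step 1: a stopped Lindeberg estimate.** Let $\nu$ be the index at which the path stops if that index is at least $v$, and let $\nu=v$ otherwise. Let $r\ge1$, and let $\zeta:\mathbb R\to[0,1]$ be smooth with $\|\zeta'''\|_\infty\le Cr^{-3}$. We claim that
$$
\big|\mathbb E[(P_{\nu-v}\zeta)(Y_\nu)]-P_{T-v}\zeta(0)\big|\le CM/r.\tag{3}
$$
For $k>v$, the event $\{\nu<k\}$ equals $\{Y_k\in B_k\}$. The difference in (3) therefore telescopes into
$$
\sum_{k=v+1}^T\mathbb E\Big[\mathbf 1\{Y_k\in B_k\}\big(P_{k-1-v}\zeta(Y_k+\xi_k)-P_{k-1-v}\zeta(Y_k+Z)\big)\Big],
$$
where $Z$ is independent of everything else.

On $\{Y_k\in B_k\}$, the first two conditional moments of $\xi_k$ match those of $Z$. With $j=k-1-v$, the $k$-th term is thus at most $CM\|(P_j\zeta)'''\|_\infty$ in absolute value. Differentiating either $\zeta$ or the Gaussian kernel gives $\|(P_j\zeta)'''\|_\infty\le C\min\{r^{-3},j^{-3/2}\}$. The sum of this bound over $j\ge0$ is at most $C/r$, which proves (3).

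**Step 2: the probability of being active.** Mollify the indicator of the $\sqrt v$-neighborhood of $B_v$ at scale $r=\sqrt v$. This gives a function $\zeta$ as in Step 1 that equals $1$ on $B_v$ and vanishes at distance $2\sqrt v$ or more from $B_v$. By Lemma 7(c), $\zeta\le\mathbf 1\{v\,w_{2v}\ge1/11\}$.

On $\{Y_v\in B_v\}$ we have $\nu=v$ and $\zeta(Y_v)=1$. Hence (3) yields
$$
\hat q_v\le\Pr\big(v\,w_{2v}(\sqrt{T-v}\,Z)\ge1/11\big)+CM/\sqrt v .
$$
Multiply by $\lambda_v\le1/v$ and sum over $V$. Lemma 8 lets us replace the probability on the right by $q_v$, so
$$
\sum_{v\in V}\lambda_v\hat q_v\le\sum_{v\in V}\lambda_vq_v+CM.\tag{4}
$$

**Step 3: the probability of the window.** We have $\|U_v^{(4)}\|_\infty\le Cv^{-3/2}$ and $v\lambda_v\ge L\delta_v$. For $L$ large enough, it follows that
$$
\epsilon_vU_v'''(s)\ \ge\ 6\lambda_v-C\delta_v/v\ \ge\ \delta_v/v\qquad\text{for all }s\in W_v.\tag{5}
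$$
Lemma 7(d) then gives $w_v\ge c\,\delta_v^2v^{-1/2}$ on $W_v$.

Take $r=\delta_v\sqrt v\ge1$. Let $\zeta$ be a function as in Step 1 that is supported on $W_v$ and equals $1$ on its middle half. Then $\zeta\le C\delta_v^{-2}\sqrt v\,w_v$ everywhere. On $\{Y_v\notin B_v\}$ we have $Y_\nu\notin B_\nu$, and so
$$
(P_{\nu-v}\zeta)(Y_\nu)\le C\delta_v^{-2}\sqrt v\,w_\nu(Y_\nu)\le C\delta_v^{-2}\frac{\sqrt v}{\nu}\le\frac{C}{\delta_v^2\sqrt v}.
$$
On $\{Y_v\in B_v\}$, the left side equals $\zeta(Y_v)\le\mathbf 1\{Y_v\in W_v\}$. Combining the two cases with (3),
$$
p_v\ge P_{T-v}\zeta(0)-\frac{CM}{\delta_v^2\sqrt v}.
$$

The window lies in $[-(A+2)\sqrt T,(A+2)\sqrt T]$, and $T/2\le T-v\le T$. Therefore $P_{T-v}\zeta(0)\ge c_A\delta_v\sqrt{v/T}$. Also $M\le n/\sqrt T=\delta_v^4v/\sqrt T$. Consequently
$$
p_v\ge(c_A-C\delta_v)\,\delta_v\sqrt{v/T}.
$$
Neither constant depends on $L$, and $\delta_v\le1/L$. We now fix $L$ so large that (5) holds and $C/L\le c_A/2$. Then $p_v>0$, and
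$$
a_vp_v=M-\hat q_v,\qquad a_v\le M/p_v\le C_A\delta_v^3\sqrt v.\tag{6}
$$

**Step 4: summation.** Since $h\ge U_1-1$ and $U_{T+1}\ge U_T$,
$$
\mathbb Eh(S_T)\ge U_T(0)-1+\sum_{v=1}^T\mathbb E\big[U_v(Y_v+\xi_v)-U_{v+1}(Y_v)\big].
$$
We expand each summand by (2) and use $\sum_{v\ge n}\delta_v/v\le5$.

- The linear terms have mean zero.
- The quadratic terms contribute $-\mathbb E\sum_vw_v(Y_v)\mathbf 1\{Y_v\notin B_v\}$. On a path that stops at index $k$ and position $s$, Lemma 7(b) gives
$$
\sum_{v=1}^kw_v(s)\le w_k(s)\sum_{v=1}^k\sqrt{k/v}\le2k\,w_k(s)<2 .
$$
- The cubic term has mean zero for $v\notin V$. For $v\in V$, by (5) and (6), its mean is at least $\lambda_v(M-\hat q_v)-CM\delta_v/v$.
- For the remainders, $\mathbb E\xi_v^4\le(1+a_v)M$. By (6), they total at most $CM+C_AM\sum_{v\ge n}\delta_v^3/v\le C_AM$.

Together with (4), these bounds give
$$
\mathbb Eh(S_T)\ge U_T(0)+\sum_{v\in V}\lambda_v(M-q_v)-C_AM .
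$$
An index in $[n:T]\setminus V$ has either $v>T/2$ or $\lambda_v<L\delta_v/v$. Such indices contribute at most $C_AM$ to $\Gamma_T(h,M)$. Since $\mathbb E\,\mathrm{Loss}_T=0$ and $U_T(0)=\mathbb Eh(\sqrt TZ)$, the theorem follows. ∎

## 4 Application: Kinks and Optimal Tuning

Corollary 5 and Proposition 6 are proved in Appendix D.

### 4.1 Tradeoffs on the CLT Scale

Each concrete tradeoff in [13] is a rescaling of a fixed profile. For such tradeoffs, $\Gamma_T$ can be evaluated.

**Corollary 5 (The price of a kink).** *Let $h(s)=\sqrt T\,H(s/\sqrt T)$, where $H$ is convex and $1$-Lipschitz. Suppose that $H''$ consists of finitely many atoms and a bounded density $\varrho$. Let $J$ be the largest jump of $H'$, with $J=0$ if there is none. Let $T\ge3$.*

1. *If $J=0$, then $|\Delta_T(h,M)|\le C_HM$.*
2. *If $J>0$ and $\varrho=0$, then*
$$
\Delta_T(h,M)=\frac{\kappa J}{2}\left(M\log\frac{\sqrt T}{M}-\log\log T\right)+O_H(M).
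$$
3. *If $\{\varrho>0\}$ is a finite union of bounded intervals, then for fixed $M$,*
$$
\lim_{T\to\infty}\frac{\Delta_T(h,M)}{\log T}=\frac{\kappa J}{4}\Big(M-\Pr\big(\varrho(Z)>0\big)\Big).
$$

Theorem 2 is part 2 with $H=|\cdot|$ and $J=2$. The soft-thresholded absolute value has $J=1$, and the Huber and log-cosh profiles fall under part 1. Part 3 shows that curvature away from a kink lowers the excess, because it forces the adversary to keep more paths moving.

**Remark (Large $M$).** For $M\ge2\sqrt T$, one has exactly $R_T(M)=\sqrt T$. Online gradient descent [14] has regret at most $\frac12\sqrt T+\frac1{2\sqrt T}\sum_tG_t^2$, which gives the upper bound. For the lower bound, take the martingale with $|S_t|=\sqrt t$, a discrete form of the parabolic martingale [4]. It has unit conditional variances and $|G_t|\le2\sqrt T$, so it lies in $\mathcal A(M)$. Theorem 2 therefore covers, up to a factor of two, the whole range in which the third moment matters.

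### 4.2 The Stein Algorithm

Let $\mathrm{Stein}(m)$ be Algorithm 1 of [13] with variance schedule $\rho_t^2=T-t+m$. By the integral representation in [13, Section 2], it plays
$$
X_t=-\int_0^1U'_{v+1-y^2}(S_{t-1})\,dy,\qquad v=T-t+m.\tag{7}
$$
Theorem 1 uses $m=0$.

**Proposition 6 (Tuning).**

1. *For every tradeoff $h$, the worst-case excess of $\mathrm{Stein}(n)$ over $\mathcal A(M)$ is at most $M\sum_{v=n}^T\lambda_v+CM$. In particular, it is at most $\kappa M\log(\sqrt T/M)+CM$.*
2. *For $h=|\cdot|$ and fixed $M$, the worst-case expected regret of $\mathrm{Stein}(0)$ over $\mathcal A(M)$ is $\sqrt{2T/\pi}+(\kappa M+o(1))\log T$.*

So for fixed $M$, a constant-time algorithm comes within $\kappa\log\log T+O(1)$ of the minimax regret.

### 4.3 Martingale CLT

Run Adversary 1 for $h=|\cdot|$ with every $B_v$ replaced by $\mathbb R$. No path stops, $\hat q_v=1$, and all conditional variances equal $1$. Steps 1, 3 and 4 apply unchanged and give
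$$
\mathbb E|S_T|\ge\sqrt{2T/\pi}+\kappa(M-1)\log(\sqrt T/M)-CM .
$$
For fixed $M>1$, the Wasserstein distance between $S_T/\sqrt T$ and $Z$ is therefore $\Omega(\log T/\sqrt T)$. This matches the upper bound $3M(1+\log T)/\sqrt T$ of [11, Corollary 2.2].

## 5 Conclusion

Under the moment conditions (1), the logarithmic error of Zhang and Ramdas is necessary. For the uniform regret, its coefficient can be lowered from $M+2$ to $M/(6\sqrt{2\pi e})$, and a further $\kappa\log\log T$ can be saved. Beyond that, only $O(M)$ remains to be gained.

The lower bound uses the fact that the third moment is constrained on average. It makes no claim about bounded gradients or conditional third-moment bounds. We leave open the excess of tradeoffs with kinks far outside the CLT scale. We also leave open whether Theorem 4 can be attained in constant time per round for every $h$.

# Appendix

**Organization.** Appendix A discusses earlier work. Appendix B proves the properties of the heat potential used above. Appendix C constructs the algorithm of Theorem 4, and Appendix D proves the results of Section 4.

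## A Related Works

**Sharp regret bounds.** Cover [2] solved the game against Boolean gradients. Heat potentials give efficient algorithms with the same leading constant [7, 9]. The closest work is [13], which introduced our setting and proved Theorem 1. Work on heavy-tailed experts [10, 12] concerns the order of the regret, whereas we study the terms below the sharp leading one.

**Upper bounds in the martingale CLT.** For unit conditional variances, the bound $O(M\log T)$ on Lipschitz expectations appears in [11] and [3, Corollary 2.1]. See [5] for higher-order Wasserstein distances. Adding variance to a Lindeberg argument is a standard device, present in both [11] and [13]. Proposition 6 only selects the right amount.

For convex test functions, [6, Corollary 3.1] proves a bound of the same form as Theorem 1 under a sublinear expectation. The third-moment bound there holds conditionally, so our lower bound does not apply to it.

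**Lower bounds in the martingale CLT.** The idea of hiding large conditional moments on a rare event comes from examples for the Kolmogorov distance, due to Bolthausen [1, Example 1] and Dedecker, Merlevède and Rio [3, Proposition 3.1]. For third moments, the latter uses skewed two-point steps in the last $O(\sqrt T)$ rounds, on an event of probability $O(T^{-1/4})$. This changes Lipschitz expectations by only $O(1)$.

Adversary 1 applies their idea at all earlier scales, with moving windows, exact use of the budget, and a stopping rule. Guo [8] proves Wasserstein lower bounds in terms of Lyapunov coefficients, with examples in a different regime where the normalized distance is of order $1/\log T$.

## B Preliminaries of the Heat Potential

**Lemma 7.** *Every tradeoff $h$ satisfies (2), and the following hold for $v>0$.*

**(a)** *For $1\le k\le5$, $\|U_v^{(k)}\|_\infty\le Cv^{(1-k)/2}$. Moreover, $0\le U_v-h\le\sqrt v$, and*
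$$
0\le w_v\le v^{-1/2},\qquad P_rw_v=w_{v+r},\qquad\lambda_v\le\kappa/v,\qquad\tfrac16|U_v'''|\le v^{-1/2}w_{2v}.
$$

**(b)** *The function $v\mapsto\sqrt v\,w_v(s)$ is nondecreasing. Hence $B_v$ increases with $v$.*

**(c)** *If $|s-s'|\le2\sqrt v$, then $w_{2v}(s')\ge w_v(s)/11$.*

**(d)** *Pointwise, $w_v\ge c\,v^{3/2}(U_v''')^2$.*

**Proof.** The distribution $\mu=h''$ is a positive measure of mass at most $2$, and $U_v''=\phi_v*\mu$. Differentiating the kernel gives the derivative bounds. In particular, $\|\phi_v'\|_\infty=\phi(1)/v$ gives $\lambda_v\le\kappa/v$. The bounds on $U_v-h$ follow from Jensen's inequality and the Lipschitz property.

The last claim of (a) follows from
$$
|\phi_v'(x)|=\sqrt{2/v}\,|y|e^{-y^2/4}\phi_{2v}(x)\le2v^{-1/2}\phi_{2v}(x),\qquad y=x/\sqrt v .
$$
Equation (2) is Taylor's theorem in $s$ and in $v$, using $\partial_v^2U_v=\frac14U_v^{(4)}$.

Part (b) holds because $\sqrt v\,\phi_v(x)$ is nondecreasing in $v$. For (c), the inequality $(x+d)^2\le2x^2+2d^2$ gives $\phi_{2v}(x+d)\ge2^{-1/2}e^{-2}\phi_v(x)$ whenever $|d|\le2\sqrt v$.

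Part (d) is Glaeser's inequality. Minimizing over $x$ in
$$
0\le w_v(s+x)\le w_v(s)+xw_v'(s)+Cv^{-3/2}x^2
$$
proves it, since $w_v'=U_v'''/2$. ∎

The next lemma shows that the exact form of the active set does not matter.

**Lemma 8.** *Fix $\alpha,\gamma>0$ and $I\subseteq[n:T]$. Suppose that $\sigma_v^2\ge T/2$ and $|\sigma_v^2-T|\le v$ for all $v\in I$. Then*
$$
\sum_{v\in I}\lambda_v\Big|\Pr\big(v\,w_{\alpha v}(\sigma_vZ)\ge\gamma\big)-q_v\Big|\le C_{\alpha,\gamma}.
$$

**Proof.** We may assume that $h$ is not affine. Since $\|\partial_r\phi_r\|_1\le1/r$, replacing $\sigma_v^2$ by $T$ changes any probability by at most $2v/T$. As $\lambda_v\le1/v$, this changes the sum by at most $2$.

Now fix $s$ and put $m(v)=v\,w_v(s)>0$. By Lemma 7(b), $m(v)/\sqrt v$ is nondecreasing. So $m$ increases continuously from $0$ to $\infty$.

The conditions $v\,w_v(s)\ge1$ and $v\,w_{\alpha v}(s)\ge\gamma$ thus read $v\ge v_1$ and $v\ge v_2$, where $m(v_1)=1$ and $m(\alpha v_2)=\alpha\gamma$. The same monotonicity places $\alpha v_2/v_1$ between $1$ and $(\alpha\gamma)^2$. The sum of $1/v$ over the integers where the two conditions disagree is therefore at most $1+|\log(v_2/v_1)|\le C_{\alpha,\gamma}$. Taking the expectation over $s=\sqrt TZ$ completes the proof. ∎

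## C The Matching Algorithm

Adding variance $n$ to the heat potential already gives the term $M\sum_v\lambda_v$. To save $\sum_v\lambda_vq_v$ as well, the algorithm must profit when the adversary drifts out of the active set. We achieve this by subtracting a correction from the potential.

Let $K\ge1$ be a large absolute constant, and let $N=T+n$. For integers $r,v\ge n$, define
$$
D_r=\{s:r\,w_{r/2}(s)\ge K\},\qquad f_r=\lambda_rP_{r/2}\mathbf 1_{D_r}-r^{-1/2}w_{2r},\qquad\psi_v=\sum_{r=n}^{v-1}P_{v-r}f_r .
$$
Let $\theta$ be the $C^2$ function that vanishes on $(-\infty,1]$ and has $\theta''(x)=(1-|x-2|)_+$. Then $0\le\theta',\theta''\le1$ and $\theta(x)\ge x-2$.

> **Algorithm 2.** Let $F_v=U_v-\theta(\psi_v)$. In round $t$, play $X_t=-F'_{N-t}(S_{t-1})$.

**Proof of Theorem 4.**

**Step 1: size of the correction.** We have
$$
P_{v-r}f_r=\lambda_r\pi_{r,v}-r^{-1/2}w_{v+r},\qquad\text{where }\pi_{r,v}=P_{v-r/2}\mathbf 1_{D_r}.
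$$
Since $\mathbf 1_{D_r}\le r\,w_{r/2}/K$, it follows that $\pi_{r,v}\le r\,w_v/K$. The smoothing time $v-r/2$ is at least $v/2$. Differentiating the Gaussian kernel and applying Cauchy–Schwarz thus gives $|\pi_{r,v}^{(k)}|\le Cv^{-k/2}\sqrt{\pi_{r,v}}$ for $k=1,2,3$. Also $|w_{v+r}^{(k)}|\le Cv^{-(k+1)/2}$.

Put $y=v\,w_v(s)/K$. Summing over $r$ and using $\lambda_r\le1/r$, we obtain
$$
\psi_v(s)\le y,\qquad|\psi_v^{(k)}(s)|\le Cv^{-k/2}(1+\sqrt y)\le Cv^{1/4-k/2}\quad(k=1,2,3).\tag{8}
$$
The last inequality uses $y\le\sqrt v$. The constants do not depend on $K$.

**Step 2: validity of the decisions.** If $\psi_v(s)>1$, then $y>1$, and (8) gives $|\psi_v''|+(\psi_v')^2+3\lambda_v\le Cy/v=Cw_v/K$ at $s$. We fix $K$ so that
$$
|\psi_v''|+(\psi_v')^2+3\lambda_v\le2w_v\qquad\text{on }\{\psi_v>1\}.\tag{9}
$$
Outside this set, $\theta'(\psi_v)=\theta''(\psi_v)=0$. Hence, everywhere,
$$
F_v''=2w_v-\theta'(\psi_v)\psi_v''-\theta''(\psi_v)(\psi_v')^2\ge0 .
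$$
So $F_v$ is convex and differs from the $1$-Lipschitz function $h$ by a bounded amount. This forces $|F_v'|\le1$, so $X_t\in[-1,1]$.

**Step 3: one round.** Fix $s,g\in\mathbb R$. Functions written without an argument are evaluated at $s$. Put
$$
\beta=\theta'(\psi_v)\in[0,1],\qquad d=\lambda_v-\tfrac16|U_v'''|\in[0,\lambda_v].
$$
By Lemma 7(a), $f_v\le d$.

We first treat the heat potential. Its Taylor remainder after the quadratic term is at most
$$
\int_0^{|g|}\tfrac12(|g|-x)^2\,\big|U_v'''(s+x\operatorname{sign}g)\big|\,dx .
$$
The third derivative here is always at most $6\lambda_v$. For $x\le1$, it is also at most $6\lambda_v-6\beta d+Cv^{-3/2}$. Moreover,
$$
\tfrac32g^2-\tfrac12\ \le\ \int_0^{\min\{|g|,1\}}3(|g|-x)^2dx\ \le\ 3g^2 .
$$
Indeed, for $|g|\le1$ the integral is $|g|^3$, and the left inequality is AM–GM. For $|g|\ge1$, the integral exceeds the left side by $\frac32(|g|-1)^2$. It follows that
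$$
U_v(s+g)-U_{v+1}\le gU_v'+(g^2-1)\big(w_v-\tfrac32\beta d\big)+\lambda_v|g|^3-\beta d+C(1+g^2)v^{-3/2}.\tag{10}
$$

We next treat the correction. We have $\psi_{v+1}=P_1(\psi_v+f_v)$, with $\|f_v\|_\infty\le C/v$ and $\|f_v'\|_\infty\le Cv^{-3/2}$. By (8),
$$
\psi_{v+1}-\psi_v=\tfrac12\psi_v''+f_v+O(v^{-5/4})=O(v^{-3/4}),
$$
$$
\psi_v(s+g)-\psi_v=g\psi_v'+\tfrac12g^2\psi_v''+O(|g|^3v^{-5/4}).
$$
Since $0\le\theta''\le1$, expanding $\theta$ around $\psi_v$ gives
$$
\begin{aligned}
\theta(\psi_{v+1})-\theta(\psi_v(s+g))&\le\beta\big(\psi_{v+1}-\psi_v(s+g)\big)+\tfrac12(\psi_{v+1}-\psi_v)^2\\
&\le-\beta g\psi_v'-\tfrac12\beta(g^2-1)\psi_v''+\beta f_v+C(1+|g|^3)v^{-5/4}.
\end{aligned}
$$
Adding (10) and using $f_v\le d$, we arrive at
$$
F_v(s+g)-F_{v+1}-gF_v'\le(g^2-1)\big(w_v-\tfrac12\beta\psi_v''-\tfrac32\beta d\big)+\lambda_v|g|^3+C(1+|g|^3)v^{-5/4}.\tag{11}
$$
The coefficient of $g^2-1$ does not depend on $g$. It is nonnegative, because either $\beta=0$ or (9) applies.

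**Step 4: summation.** Apply (11) with $s=S_{t-1}$, $g=G_t$ and $v=N-t$. Taking expectations under (1) and summing over $t$,
$$
\mathbb E[\mathrm{Loss}_T+F_n(S_T)]\le F_N(0)+M\sum_{v=n}^{N-1}\lambda_v+CM .
$$
On the left, $F_n=U_n\ge h$. On the right, $N\le2T$ gives $\sum_{T<v<N}\lambda_v\le1$. Also
$$
F_N(0)\le U_N(0)-\psi_N(0)+2,\qquad U_N(0)\le U_T(0)+n/\sqrt T\le U_T(0)+2M .
$$
Finally, $\sum_{r=n}^{N-1}r^{-1/2}w_{N+r}(0)\le2$. Lemma 8 with $\alpha=1/2$, $\gamma=K$ and $\sigma_r^2=N-r/2$ therefore gives
$$
\psi_N(0)\ge\sum_{r=n}^T\lambda_r\Pr\big(\sqrt{N-r/2}\,Z\in D_r\big)-2\ge\sum_{r=n}^T\lambda_rq_r-C .
$$
Combining these bounds proves the theorem. ∎

## D Omitted Proofs

### D.1 Proof of Corollary 5

Let $H''$ have atoms of sizes $J_i$ at distinct points $k_i$. The density part of $h''$ is bounded by $\|\varrho\|_\infty/\sqrt T$, and $\|\phi_v'\|_1\le v^{-1/2}$. Hence
$$
U_v'''(s)=\frac1v\sum_iJ_i\,\phi'\Big(\frac{s-k_i\sqrt T}{\sqrt v}\Big)+O_H\big((vT)^{-1/2}\big).
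$$
At any $s$, all but at most one of the arguments have absolute value at least $c_H\sqrt{T/v}$. Since $|\phi'(y)|\le1/|y|$ and $\|\phi'\|_\infty=3\kappa$, we get
$$
\lambda_v=\frac{\kappa J}{2v}+O_H\big((vT)^{-1/2}\big).
$$
For the lower bound in this estimate, evaluate at distance $\sqrt v$ from a largest kink when $v/T$ is small. Otherwise the error term absorbs the main term. Summing over $v$,
$$
\Gamma_T(h,M)=\frac{\kappa J}2\Big(M\log\frac{\sqrt T}{M}-\sum_{v=n}^T\frac{q_v}v\Big)+O_H(M).\tag{12}
$$

**Part 1.** This follows from (12), Theorem 4 and the lower bound in Theorem 1.

In the other two parts, $h$ is $A$-central for some $A=A(H)$. By Theorems 3 and 4, it remains to evaluate $\sum_vq_v/v$.

**Part 2.** We may assume that $T$ is large in terms of $H$. Let $v\in[n:T]$ and put $x=(v\log T)/T$. Then
$$
v\,w_v(\sqrt Tz)=\sqrt{\frac v{8\pi}}\sum_iJ_i\,T^{-(z-k_i)^2/(2x)} .
$$
If $(z-k_1)^2\le x/4$, this is at least $J_1T^{1/8}/\sqrt{8\pi}\ge1$, because $v\ge\sqrt T$. If $(z-k_i)^2>x$ for all $i$, it is less than $1$.

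The bounded density of $Z$ and Markov's inequality now give $q_v\le C_H\sqrt x$ and $1-q_v\le C_H/x$. Use the first bound for $v\le T/\log T$ and the second for larger $v$. This yields
$$
\sum_{v=n}^T\frac{q_v}v=\sum_{v=n}^T\frac{\mathbf 1\{v>T/\log T\}}v+O_H(1)=\min\{\log\log T,\ \log(T/n)\}+O_H(1).
$$
If $\log(T/n)$ is the smaller term, then $M\ge\sqrt T/(2\log T)$, and both terms are $O(M)$. In all cases the sum is $\log\log T+O_H(M)$.

**Part 3.** Fix $\varepsilon\in(0,1/4)$ and consider $T^{1/2+\varepsilon}\le v\le T^{1-\varepsilon}$. By scaling,
$$
v\,w_v(\sqrt Tz)=\frac{v}{2\sqrt T}\,(\phi_{v/T}*H'')(z).
$$
Uniformly over these $v$, this tends to infinity at every Lebesgue point of $\varrho$ with $\varrho(z)>0$. It tends to zero at every $z$ outside the support of $H''$. These two cases cover almost every $z$.

By dominated convergence, $q_v\to\Pr(\varrho(Z)>0)$ uniformly in this range. The remaining indices in $[n:T]$ have $\sum1/v\le2\varepsilon\log T+O(1)$. Letting $T\to\infty$ and then $\varepsilon\to0$,
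$$
\frac1{\log T}\sum_{v=n}^T\frac{q_v}v\ \longrightarrow\ \frac12\Pr(\varrho(Z)>0).
$$
Substituting into (12) completes the proof. ∎

### D.2 Proof of Proposition 6

**Step 1: reduction to the heat potential.** Write $v=T-t+m$ and suppose $v\ge1$. Expanding (7) in the variance gives $X_t=-U_v'(S_{t-1})-\frac13U_v'''(S_{t-1})+O(v^{-2})$. Also,
$$
G_tU_v'''(S_{t-1})=U_v''(S_t)-U_{v+1}''(S_{t-1})+O\big((1+G_t^2)v^{-3/2}\big).
$$
By telescoping, these terms sum to $O(1)$ in expectation. Define
$$
\mathcal R_t=U_v(S_t)-U_{v+1}(S_{t-1})-G_tU_v'(S_{t-1}).
$$
With $U_0=h$, every adversary in $\mathcal A(M)$ then satisfies
$$
\mathbb E[\mathrm{Loss}_T+U_m(S_T)]=U_{T+m}(0)+\sum_{t:\,v\ge1}\mathbb E\mathcal R_t+O(1).\tag{13}
$$
When $m=0$, the last round has $v=0$ and contributes $O(1)$ by the Lipschitz property.

**Step 2: upper bounds.** Taylor's theorem, (1) and $w_v\ge0$ give $\mathbb E\mathcal R_t\le M\lambda_v+Cv^{-3/2}$. For $m=n$, use $U_n\ge h$, $U_{T+n}(0)\le U_T(0)+2M$ and $\sum_{T<v<T+n}\lambda_v\le1$ to obtain part 1. For $m=0$, the bound $\lambda_v\le\kappa/v$ gives the upper bound in part 2.

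**Step 3: an adversary against $\mathrm{Stein}(0)$.** Let $h=|\cdot|$ and $v=T-t$. Fix $\varepsilon\in(0,1)$ and $\ell\ge2$, and put $a=M/\varepsilon-1$. In this step $T$ is large, and implied constants may depend on $M$, $\varepsilon$ and $\ell$.

Let $G_1=-1$ with probability $\varepsilon$, and $G_1=1$ otherwise. For $t\ge2$, proceed as follows.

- If $G_1=1$, play $G_t=1$ for $t\le T/2$ and $G_t=0$ afterwards.
- If $G_1=-1$, let $Q_t=S_{t-1}+\sqrt v$. When $t>T/2$ and $|Q_t|\le\ell$, draw $G_t$ from $\eta(a)$. In every other round, *steer* by playing $G_t=-\operatorname{sign}Q_t$, with $\operatorname{sign}0=1$.

This adversary is in $\mathcal A(M)$, since $\mathbb E|G_t|^3\le\varepsilon(1+a)=M$ for $t>T/2$.

By (2), the rounds $t\le T/2$ contribute $O(1)$ to (13). So do the later rounds on the branch $G_1=1$, because $w_v(s)=\phi_v(s)\le1/|s|$.

Now condition on $G_1=-1$. We have $Q_{t+1}=Q_t+G_t-e_t$, where $0\le e_t\le v^{-1/2}$. Steering brings $|Q_t|$ down to $2$ within $O(\sqrt T)$ rounds and keeps it at most $2$ through the first half. Steering never increases $|Q_t|$ when $|Q_t|>2$. Hence $|Q_t|\le\ell+a+2$ for all $t>T/2$.

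For $T/2<t<T$, let $\chi_t$ be the conditional probability of steering in round $t$. Then
$$
\mathbb E[Q_{t+1}^2-Q_t^2\mid G_1=-1]\le1-2\ell\chi_t+O(v^{-1/2}).
$$
Divide by $v$ and sum over these rounds. The left side is $O(1)$ by summation by parts, so
$$
\sum_t\frac{\chi_t}v\le\frac{\log T}{2\ell}+O(1).
$$

Since $Q_t$ is bounded, $\frac16U_v'''(S_{t-1})=\kappa/v+O(v^{-3/2})$. By (2),
$$
\mathbb E[\mathcal R_t\mid G_1=-1]\ge\frac\kappa v\big(a(1-\chi_t)-\chi_t\big)-O(v^{-3/2}).
$$
Multiply by $\varepsilon$, sum over $t$, and apply (13). The expected regret is at least
$$
\sqrt{2T/\pi}+\kappa\Big(M-\varepsilon-\frac M{2\ell}\Big)\log T-O(1).
$$
As $\varepsilon$ can be taken arbitrarily small and $\ell$ arbitrarily large, part 2 follows. ∎
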